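# Subexponential Basis Covers for Degenerate Linear Programs with a Fixed Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

An explicit solution of a multiparametric linear program is a list of bases, one of which is optimal for each parameter value. Degeneracy leaves a choice of bases, which is usually made by lexicographic perturbation. This paper asks how short the list can be if the choice is free. Suppose that the program has $n$ variables, that a fixed number $d$ of parameters enter the cost and range over a polytope with $L$ facets, and that the optimal cost is finite and has $K$ affine pieces there. We prove that $K(K+L)^d\exp(O(n^{\alpha}\log^2 n))$ bases suffice, where $\alpha=1-2^{-\lfloor d/2\rfloor}$, and give a randomised algorithm that finds them. For two or three parameters, $\alpha=1/2$. In contrast, lexicographic perturbation can produce $2^{n/3}$ regions under every ordering, even when $K=d=1$. The one-parameter bound follows from the Kalai–Kleitman argument. For more parameters, the bound is to our knowledge the first that is subexponential in $n$. The selected optimiser need not be continuous.

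*Key words:* Parametric Programming, Degeneracy, Kalai–Kleitman Bound, Carathéodory's Theorem

## 1 Introduction

The explicit solution of a multiparametric linear program (mpLP) is a table. Each entry is a basis, which determines an affine optimiser and a polyhedral region of parameters on which it is valid. This representation goes back to Gal and Nedoma [6], and it supplies the control law in explicit predictive control with a linear cost [1]. We consider parameters in the cost, or equivalently in the right-hand side of the dual.

A table can be long for two reasons. First, the optimal cost may have exponentially many pieces, as Murty showed [14], and each piece needs its own basis. Michini and Wang [13] give structural conditions that exclude this. Second, the problem may be degenerate, so that many bases are used within a single piece. Nemesch et al. [15] observe that even a constant optimal cost can require arbitrarily many bases.

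Existing treatments of degeneracy break ties by a secondary objective. Spjøtvold et al. [17] use a strictly convex quadratic. Jones, Kerrigan and Maciejowski [7] use a lexicographic perturbation, which gives a continuous basic optimiser on non-overlapping regions, and output-sensitive enumeration based on this device is developed in [4]. These methods do not control how many regions the tie-breaking creates. Black and Xue [3] have constructed polytopes on which all coherent monotone paths are long. In the present terms, these are one-parameter problems with $n$ variables and constant optimal cost, for which every generic linear tie-breaking objective yields $2^{\Omega(\sqrt n)}$ regions.

This raises a question about the solutions computed in [7]. Can degeneracy itself force exponentially many bases, or is exponential growth an effect of the rule that selects them? For one parameter, the argument of Kalai and Kleitman [9] for the diameter of polyhedra gives a quasi-polynomial number of bases per piece. That argument depends on the ordering of the real line. For two or more parameters we know of no earlier general bound that is subexponential in $n$, even for a constant optimal cost on a triangle. The subexponential simplex algorithms of [8, 12] do not provide one, since they treat one parameter value at a time.

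We answer the question for every fixed number $d$ of parameters. If the optimal cost is finite and has $K$ pieces on a parameter polytope with $L$ facets, then

$$K(K+L)^d\,\exp\big(O(n^{\alpha_d}\log^2 n)\big),\qquad \alpha_d\triangleq 1-2^{-\lfloor d/2\rfloor},$$

bases suffice. No assumption is made on the degree of degeneracy or on the size of the coefficients. Exponential growth in $n$ can therefore be forced only by $K$ or $L$. The result also has a geometric form: a $d$-dimensional simplex inside the convex hull of $n$ points, in a space of any dimension, is covered by $2^{o(n)}$ simplices spanned by those points. We do not claim that the exponent is sharp, and our selection gives up the continuity obtained in [7].

Section 2 reduces the question to a covering problem, and Section 3 recalls the one-parameter argument. Section 4 proves the general bound, by showing that bases for the $(d-2)$-dimensional faces of a simplex allow many constraints to be eliminated at once in its interior. Section 5 gives examples that compare the bound with lexicographic perturbation and show the role of its hypotheses.

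**Notation**

The columns of a matrix $A$ with indices in $G$ form the matrix $A_{\bullet G}$. Convex and conic hulls are written $\operatorname{conv}$ and $\operatorname{cone}$. A *ridge* of a $d$-dimensional simplex is a face of dimension $d-2$. Logarithms are natural unless marked otherwise. Constants in $O(\cdot)$ depend only on $d$.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the mpLP

$$J(\theta)\triangleq\min_x\{(c+E\theta)^Tx \mid Ax=b,\ x\ge 0\} \tag{1}$$

together with its dual

$$\max_\lambda\{b^T\lambda\mid\lambda\in\Lambda(\theta)\},\qquad \Lambda(\theta)\triangleq\{\lambda\mid A^T\lambda\le c+E\theta\}. \tag{2}$$

A *basis* is a set $B$ of $m$ indices for which $A_{\bullet B}$ is invertible. Making the dual constraints in $B$ active defines an affine function $\lambda^B(\theta)$. The set

$$R_B\triangleq\{\theta\mid\lambda^B(\theta)\in\Lambda(\theta)\}$$

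is a closed polyhedron given by at most $n$ inequalities. The basis is *optimal* at $\theta$ if $\theta\in R_B$ and $A_{\bullet B}^{-1}b\ge0$.

Most of the argument does not involve $b$. We call the inequalities defining $\Lambda(\theta)$ a *system* with $m$ unknowns and $n$ constraints. The rank condition is part of this definition. We allow $m=0$, in which case the empty set is the only basis. A system is *feasible on* a set $T$ if $\Lambda(\theta)\neq\emptyset$ for all $\theta\in T$. A family of bases *covers* $T$ if the union of their regions $R_B$ contains $T$.

**Definition 1** *Let $f_d(m,n)$ be the least integer with the following property. If a system with at most $m$ unknowns and at most $n$ constraints is feasible on the convex hull $T$ of at most $d+1$ parameter values, then at most $f_d(m,n)$ bases cover $T$.*

After an affine substitution in the parameter, we may always take $T$ to be a $d$-dimensional simplex. The function $f_d$ is non-decreasing in both arguments. A non-empty $\Lambda(\theta)$ contains no line and so has a vertex. Hence the family of all bases is a cover, and

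$$f_d(m,n)\le n^m\ \ (n\geq1),\qquad f_0(m,n)=f_d(0,n)=f_d(m,0)=1. \tag{3}$$

For an index set $G$, let $\Lambda_G(\theta)$ be the face of $\Lambda(\theta)$ on which the constraints in $G$ are active. For $I$ disjoint from $G$, put

$$D(G)\triangleq\{\theta\mid\Lambda_G(\theta)\ne\emptyset\},\qquad X(G,I)\triangleq D(G)\setminus\bigcup_{i\in I}D(G\cup\{i\}).$$

The set $D(G)$ is a projection of a polyhedron, and hence a polyhedron. On $X(G,I)$, the constraints in $G$ can be made active and those in $I$ can then be ignored.

**Lemma 2 (Reduction)** *Let the columns of $A_{\bullet G}$ be linearly independent, and let $Q\subseteq D(G)$ be the convex hull of at most $d+1$ points. Then $Q\cap X(G,I)$ is covered by at most $f_d(m-|G|,\,n-|G|-|I|)$ bases, each containing $G$.*

**PROOF.** We may assume that $X(G,I)\neq\emptyset$. The constraints in $G$, taken as equations, have the solutions $\lambda=\lambda_0(\theta)+U\mu$, where $\lambda_0$ is affine, $U$ has full column rank and $\mu\in\mathbb R^{m-|G|}$. Let $\Lambda'(\theta)$ be the set of these solutions that satisfy the constraints outside $G\cup I$. It contains $\Lambda_G(\theta)$.

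For $\theta\in X(G,I)$ the two sets are equal. Otherwise a segment from a point of $\Lambda_G(\theta)$ to a point of $\Lambda'(\theta)\setminus\Lambda_G(\theta)$ would leave $\Lambda_G(\theta)$ at a point where a constraint in $I$ is active.

In particular, $\Lambda'(\theta)$ is non-empty and contains no line for such $\theta$. Its inequalities in $\mu$ therefore satisfy the rank condition, and form a system that is feasible on $Q$. Cover $Q$ by bases $B'$ of this reduced system. Each $G\cup B'$ is a basis of the original system and defines the same point $\lambda$ as $B'$. At $\theta\in X(G,I)$, this point lies in $\Lambda(\theta)$ whenever it lies in $\Lambda'(\theta)$. $\square$

**Lemma 3** *A polytope of dimension $j$ with at most $h\ge1$ facets is the union of at most $h^j$ simplices spanned by its vertices.*

**PROOF.** The case $j=0$ is clear. Otherwise apply induction to the facets that miss a fixed vertex, each of which has at most $h$ facets, and join the resulting simplices to that vertex. $\square$

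## 3 One Parameter

The following is the Kalai–Kleitman argument [9], in a form using intervals that is close to the one in [5]. It starts our induction in odd dimensions.

**Proposition 4** *For $n\ge1$ we have $f_1(m,n)\le(2m+1)^{1+\log_2n}$.*

**PROOF.** Let $T=[0,1]$ and $m\geq1$. A constraint whose column of $A$ is zero holds throughout $T$ and can be dropped. For $S\subseteq T$, let $\nu(S)$ be the number of closed intervals $D(\{i\})$ that meet $S$. If $\nu(S)\le n/2$, then Lemma 2 with $G=\emptyset$ covers $S$ by $f_1(m,\lfloor n/2\rfloor)$ bases.

Suppose that $\nu(T)>n/2$. Let $u$ be least with $\nu([0,u])>n/2$, and let $v$ be greatest with $\nu([v,1])>n/2$. The preceding observation applies to $[0,u)$ and $(v,1]$. If $u\le v$, then some $D(\{i\})$ meets both $[0,u]$ and $[v,1]$, and so contains $[u,v]$. Lemma 2 with $G=\{i\}$ covers this remaining interval. In all cases,

$$f_1(m,n)\le f_1(m-1,n)+2f_1(m,\lfloor n/2\rfloor).$$

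Iterating in $m$ gives $f_1(m,n)\le(2m+1)f_1(m,\lfloor n/2\rfloor)$, and iterating in $n$ gives the result. $\square$

**Remark 5** *Two obstacles arise with a second parameter. The sets $D(G)$ can be polygons with exponentially many sides, so we cannot afford to cut along their boundaries. Moreover, $n$ convex sets in the plane can have $2^n$ membership patterns, whereas $n$ intervals have at most $2n+1$.*

## 4 Several Parameters

Suppose that a basis $B$ is feasible on part of a ridge of the simplex $T$. That part then lies in $D(G)$ for every $G\subseteq B$. We will show that, for each parameter, some such basis has the property that membership in a prescribed family of these sets $D(G)$ can be read off from two points in a short list.

### 4.1 Locating the Parameter

The next lemma constructs this list. Its first step, that a lexicographic minimum is determined by $d$ convex sets, is familiar from the fractional Helly theorem [11, Section 8.1].

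**Lemma 6** *Let $T$ be a simplex of dimension $d\ge2$, and let $\mathcal C$ be a family of $M$ polytopes contained in $T$. There is a set $W\subseteq T$ of at most $(d+1)(M+1)^d$ points such that, for every $\theta$ in the interior of $T$, there are a ridge $\tau$ of $T$ and points $p,q\in W$ with the following properties:*

*(i) $\theta\in\operatorname{conv}(\tau\cup\{p,q\})$;*

*(ii) every member of $\mathcal C$ that contains $\theta$ also contains $p$ and $q$.*

**PROOF.** Use barycentric coordinates, so that $T$ is the standard simplex in $\mathbb R^{d+1}$, and take coordinate indices modulo $d+1$. For an index $a$ and a polytope $C\subseteq T$, define

$$C^a\triangleq\{y\in\operatorname{cone}(C)\mid y_{a+1}=1\}.$$

This is a polyhedron in a $d$-dimensional affine space, and the operation $C\mapsto C^a$ preserves intersections. Order that space lexicographically, comparing $y_a$ first. A non-empty $C^a$ has a least point, because it lies in the non-negative orthant.

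For each $a$, consider every intersection $C$ of $T$ with at most $d$ members of $\mathcal C$. If $C^a\neq\emptyset$, scale its least point to have coordinate sum one and place the result in $W$. This gives the stated bound on $|W|$.

Fix an interior point $\theta$. Let $P$ be the intersection of $T$ with all members of $\mathcal C$ that contain $\theta$. Since $P^a$ contains $\theta/\theta_{a+1}$, it has a least point $y^a$. Let $w^a\in P$ be the corresponding scaled point.

We claim that $w^a\in W$. The points of $T^a$ that strictly precede $y^a$ form a convex set $Y$. This set and the sets $C^a$ with $\theta\in C\in\mathcal C$ have no common point. By Helly's theorem, at most $d+1$ of them already have no common point. One of these must be $Y$, since all the others contain $y^a$. Thus $y^a$ is the least point of an intersection of $T^a$ with at most $d$ sets $C^a$, which proves the claim.

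Because $y_a$ is compared first, $y^a_a\le\theta_a/\theta_{a+1}$. Equivalently,

$$\frac{w^a_a}{\theta_a}\le\frac{w^a_{a+1}}{\theta_{a+1}}. \tag{4}$$

Put $p=w^0$, choose an index $a$ that maximises $p_a/\theta_a$, and put $q=w^a$. Both points lie in $P$, so (ii) holds. The continuous function

$$g(w)\triangleq\frac{w_a}{\theta_a}-\max_{j\ne a}\frac{w_j}{\theta_j}$$

satisfies $g(p)\ge0$, and $g(q)\le0$ by (4). It therefore vanishes at a point $w$ of the segment $[p,q]$.

At this point the maximum $\mu\triangleq\max_jw_j/\theta_j$ is attained at least twice. The vector $\theta-w/\mu$ is thus non-negative, has two zero coordinates, and has coordinate sum $1-1/\mu$. Hence $\theta=w/\mu+(1-1/\mu)v$ for a point $v$ of some ridge, which gives (i). $\square$

The bound on $|W|$ does not depend on the number of facets of the members of $\mathcal C$.

### 4.2 Choosing the Active Constraints

We next need a small family of subsets of a basis, one of which gives substantial progress at each parameter.

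**Definition 7** *Fix a basis $B$ and positive integers $s,t$. For $G\subseteq B$, let*

$$I(G,\theta)\triangleq\{i\in B\setminus G\mid\theta\notin D(G\cup\{i\})\}.$$

*The set $G$ is* useful *at $\theta$ if $\theta\in D(G)$ and either $|G|=s$ or $|I(G,\theta)|\ge t$.*

The sets $G\subseteq B$ with $\theta\in D(G)$ form an independence system. Taking prefixes of a random ordering, in order either to accept or to exclude many elements, is an idea from the parallel search algorithm of Karp, Upfal and Wigderson [10].

**Lemma 8** *Let a system with $m$ unknowns and at most $n$ constraints be feasible on a simplex $T$ of dimension $d\geq1$. Let $B$ be a basis, $s\le m/2$ and $t\le m/4$. There is a family $\mathcal G$ of at most $4dn^2e^{4st/m}$ subsets of $B$ that contains a useful set for every $\theta\in T$.*

**PROOF.** Order $B$ uniformly at random, and let $G_j$ consist of its first $j$ elements. Fix $\theta\in T$, and note that $\theta\in D(G_0)$. Suppose that $j<s$, that $\theta\in D(G_j)$ and that $G_j$ is not useful. Then $|I(G_j,\theta)|<t$, so the conditional probability that $\theta\in D(G_{j+1})$ is at least

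$$1-\frac{t}{m-j}\ \ge\ 1-\frac{2t}{m}\ \ge\ e^{-4t/m}.$$

If $\theta\in D(G_s)$, then $G_s$ is useful. Backward induction on $j$ shows that one of $G_0,\dots,G_s$ is useful with probability at least $\rho\triangleq e^{-4st/m}$.

We now bound the number of different events of this kind as $\theta$ varies. For $G\subseteq B$, we have $\theta\in D(G)$ if and only if $\theta\in R_{B'}$ for some basis $B'\supseteq G$. Indeed, a non-empty $\Lambda_G(\theta)$ has a vertex, and $G$ extends to a basis among the constraints active there.

The event is therefore determined by the signs of at most $H=n2^n$ affine functions of $\theta$, namely those defining the regions $R_{B'}$. By the standard count of faces in a hyperplane arrangement, they have at most

$$\sum_{j=0}^d2^j\binom Hj\le(2H+1)^d\le e^{2dn}$$

sign vectors on $T$.

Draw $\lceil3dn/\rho\rceil$ independent orderings, and let $\mathcal G$ consist of their prefixes of length at most $s$. The probability that some $\theta\in T$ has no useful set in $\mathcal G$ is at most $e^{2dn}e^{-3dn}\le e^{-n}<1$. Since $s+1\le n$, the family has the stated size. $\square$

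### 4.3 Covering a Simplex

Algorithm 1 combines the two lemmas. Its input is a system with $m$ unknowns and at most $n$ constraints, a simplex $T$ of dimension $d\ge2$ on which the system is feasible, and positive integers $s\le m/2$ and $t\le m/4$.

---

**Algorithm 1** Reduction Round

1. Cover each ridge $\tau$ of $T$ by at most $f_{d-2}(m,n)$ bases $B$. Split each non-empty $\tau\cap R_B$ into simplices by Lemma 3. Call these simplices *cells*, and write $B_\sigma$ for the basis that produced the cell $\sigma$.
2. For each cell $\sigma$, take the family $\mathcal G_\sigma$ given by Lemma 8 for $B_\sigma$.
3. Let $\mathcal C$ consist of the sets $T\cap D(G)$ and $T\cap D(G\cup\{i\})$, for all cells $\sigma$, all $G\in\mathcal G_\sigma$ and all $i\in B_\sigma\setminus G$. Compute $W$ as in Lemma 6.
4. For each cell $\sigma$, each $G\in\mathcal G_\sigma$ and each pair $p,q\in W\cap D(G)$, put
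$$Q=\operatorname{conv}(\sigma\cup\{p,q\}),\qquad I=\{i\in B_\sigma\setminus G\mid\{p,q\}\not\subseteq D(G\cup\{i\})\}.$$
Output $(G,I,Q)$ if $|G|=s$ or $|I|\ge t$.

---

**Proposition 9** *Every output $(G,I,Q)$ of Algorithm 1 satisfies the hypotheses of Lemma 2, and the sets $Q\cap X(G,I)$ together contain the interior of $T$. The number of outputs is at most*

$$\exp\big(O(\log f_{d-2}(m,n)+st/m+\log n)\big).$$

**PROOF.** For every cell $\sigma$ and every $H\subseteq B_\sigma$,

$$\sigma\subseteq R_{B_\sigma}\subseteq D(H). \tag{5}$$

Convexity of $D(G)$ now gives $Q\subseteq D(G)$. A cell has at most $d-1$ vertices, so $Q$ is the convex hull of at most $d+1$ points. The columns indexed by $G$ are independent, because $G\subseteq B_\sigma$. This proves the first statement.

Let $\theta$ be an interior point of $T$, and take $\tau,p,q$ from Lemma 6. Since the cells cover $\tau$, there is a cell $\sigma$ with $\theta\in\operatorname{conv}(\sigma\cup\{p,q\})$. Choose $G\in\mathcal G_\sigma$ that is useful at $\theta$. If $H=G$, or $H=G\cup\{i\}$ with $i\in B_\sigma\setminus G$, then

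$$\theta\in D(H)\iff\{p,q\}\subseteq D(H). \tag{6}$$

The forward implication is Lemma 6(ii). The reverse implication follows from (5) and convexity.

By (6), the points $p$ and $q$ lie in $D(G)$, and the set $I$ formed in Step 4 is exactly $I(G,\theta)$. The triple is therefore output, and $\theta\in Q\cap X(G,I)$.

It remains to count. There are at most $F=d^2(n+d)^{d-2}f_{d-2}(m,n)$ cells, and each $\mathcal G_\sigma$ has at most $S=4dn^2e^{4st/m}$ members. Hence $|\mathcal C|\le FS(n+1)$ and $|W|\le(d+1)(|\mathcal C|+1)^d$. The number of outputs is at most $FS|W|^2$, which has the required form. $\square$

Recall that $\alpha_d=1-2^{-\lfloor d/2\rfloor}$.

**Theorem 10** *For every $d$ there is a constant $C_d$ such that, for all $m$ and all $n\ge2$,*

$$f_d(m,n)\le\exp\big(C_d\,n^{\alpha_d}\log^2n\big).$$

**PROOF.** A system has no more unknowns than constraints, so it suffices to bound $f_d(n,n)$. The cases $d\le1$ follow from (3) and Proposition 4. Let $d\ge2$, and assume the result for $d-2$. Write $\alpha=\alpha_d$ and note that $\alpha_{d-2}=2\alpha-1$. Put

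$$t=\lceil n^\alpha\log n\rceil,\qquad r=\frac{n^{1-\alpha}}{\log n}.$$

By enlarging $C_d$, we may assume that $n$ is large enough that $r\ge4$.

Consider a system with $m'$ unknowns and at most $n'\le n$ constraints. If $m'<4t$, it has at most $n^{4t}$ bases. Otherwise run Algorithm 1 with $s=\lceil m'/r\rceil$. This is allowed, since $t\le m'/4$ and $s\le m'/4+1\le m'/2$. Moreover,

$$st/m'\le t/r+1=O(n^{2\alpha-1}\log^2n).$$

By Proposition 9 and the induction hypothesis, the number of outputs is at most a number $Z\geq1$, depending only on $n$ and $d$, with

$$\log Z=O(n^{2\alpha-1}\log^2n).$$

Apply Lemma 2 to each output. The resulting bases cover the interior of $T$, and hence all of $T$, because their regions are closed. For $m,n'\in[4t,n]$ we obtain

$$f_d(m,n')\le\max\Big\{n^{4t},\ Zf_d\big(\lfloor(1-1/r)m\rfloor,\,n'\big),\ Zf_d(m,\,n'-t)\Big\}.$$

If $\min\{m,n'\}<4t$, then $f_d(m,n')\le n^{4t}$. Starting from $(n,n)$, the first argument can be reduced at most $r\log n$ times before this case is reached, and the second at most $n/t\le r$ times. Consequently

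$$\log f_d(n,n)\le4t\log n+(r\log n+r)\log Z=O(n^\alpha\log^2n).\qquad\square$$

Carathéodory's theorem places a single point of a convex hull in a simplex spanned by the given points. Theorem 10 gives a simultaneous version.

**Corollary 11** *Let $V$ be a set of $n\ge2$ points in a Euclidean space of any dimension. Every $d$-dimensional simplex contained in $\operatorname{conv}(V)$ is covered by at most $\exp(C_dn^{\alpha_d}\log^2n)$ simplices with vertices in $V$.*

**PROOF.** Let $P$ be the matrix with columns $(v,1)$, $v\in V$, and let the rows of $A$ form a basis of $\ker P$. For $\theta$ in the affine hull of $V$, the solutions of $Py=(\theta,1)$ can be written as $y=c+E\theta-A^T\lambda$. The inequalities $y\ge0$ form a system that is feasible on $\operatorname{conv}(V)$.

If $B$ is a basis, then no non-zero vector of $\ker P$ vanishes on $B$. The points with indices outside $B$ are therefore affinely independent. Their convex hull contains $R_B\cap\operatorname{conv}(V)$, so Theorem 10 applies. $\square$

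### 4.4 Solving the Parametric Program

We now restore the objective. Let $\Theta\subset\mathbb R^d$ be a full-dimensional polytope with $L$ facets, on which $J$ is finite. Then $J$ is concave and piecewise affine on $\Theta$. Its *pieces* are the distinct affine functions $J_1,\dots,J_K$ that agree with it on full-dimensional subsets of $\Theta$.

**Theorem 12** *For $n\ge2$, there is a family of at most*

$$K(K+L)^d\exp\big(C_d\,n^{\alpha_d}\log^2n\big)$$

*bases that contains an optimal basis of mpLP (1) for every $\theta\in\Theta$.*

**PROOF.** The polytope $\Theta_k\triangleq\{\theta\in\Theta\mid J_k(\theta)\le J_l(\theta)\text{ for all }l\}$ has at most $K+L$ facets. By Lemma 3, it is a union of at most $(K+L)^d$ simplices.

On $\Theta$, the function $J$ is the minimum of the costs of the finitely many primal vertices. Hence $J_k(\theta)=(c+E\theta)^Tx^k$ for some vertex $x^k$, which is optimal throughout $\Theta_k$. The support $G$ of $x^k$ indexes independent columns, and complementary slackness gives $\Theta_k\subseteq D(G)$.

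Lemma 2 with $I=\emptyset$ covers each simplex of $\Theta_k$ by at most $f_d(m,n)$ bases containing $G$. Every such basis has the primal solution $x^k\geq0$, and so is optimal on its region. The result follows from Theorem 10. $\square$

**Corollary 13** *The polytope $\Theta$ has a facet-to-facet subdivision into $(K+L)^{O(1)}\exp(O(n^{\alpha_d}\log^2n))$ polytopes, on each of which a single basis is optimal.*

**PROOF.** Take the family $\mathcal B$ of Theorem 12, and cut $\Theta$ by all hyperplanes that define its regions. There are at most $(n|\mathcal B|+1)^d$ full-dimensional cells, and each lies in some region $R_B$ with $B\in\mathcal B$. $\square$

**Corollary 14** *Fix $d$, and let mpLP (1) and the inequalities of $\Theta$ be rational, with encoding length $\ell$. A randomised algorithm finds a family as in Theorem 12, with probability at least $1/2$, in time $(K+\ell)^{O(1)}\exp(O(n^{\alpha_d}\log^2n))$.*

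**PROOF.** First find the pieces of $J$ by outer approximation, as in [2]. At any $v\in\Theta$, a piece that is active at $v$ and a corresponding primal vertex can be found by a lexicographic LP. To do so, displace $v$ symbolically, first towards an interior point of $\Theta$ and then along each coordinate axis. The displaced point lies in the interior of some $\Theta_k$.

Start with one piece, and let $J'$ be the minimum of the pieces found so far. Compare $J$ and $J'$ at the vertices of the linearity regions of $J'$. If they agree at all these vertices, then $J=J'$ on $\Theta$ by concavity. Otherwise a vertex at which they differ yields a new piece. This stage takes time $(K+\ell)^{O(1)}$.

For each simplex in the proof of Theorem 12, run the recursion of Theorem 10, obtaining the ridge covers recursively. Discard any output whose reduced matrix fails the rank condition, since then $X(G,I)=\emptyset$. The counts above bound the number of calls by $\exp(O(n^{\alpha_d}\log^2n))$. Each call performs at most a number of the same form of linear programs and linear algebra operations.

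It remains to control encoding lengths and the failure probability. Ridge calls return only index sets. The vertices of cells, the points of $W$ and the reduced systems are obtained by solving linear equations of order $O(n)$ in the data of the current call. Each level therefore multiplies the encoding length by at most $n^{O(1)}$ [16]. There are $O(\sqrt n)$ nested levels of dimension at least two, so the total factor is $\exp(O(\sqrt n\log n))$, which is within the bound for $d\geq2$. The recursion of Proposition 4 is run on its initial data, recording only which constraints are active or deleted. Each interval endpoint is then an endpoint of the initial interval or the value of an LP in those data, so no growth accumulates there.

Finally, draw the orderings in Lemma 8 using the original value of $n$. Each family then fails with probability at most $e^{-n}$, and each simplex requires $e^{o(n)}$ families. For $n$ above a constant, a run on one simplex thus succeeds with probability at least $1/2$. Its success can be tested in time polynomial in $\ell$ and the size of its output, using the arrangement in Corollary 13. Allowing $O(\log(K+L))$ attempts per simplex gives overall success probability at least $1/2$. For bounded $n$, list all primal feasible bases. $\square$

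**Remark 15** *The selected dual optimiser can jump between regions. If it need not be basic, then interpolating optimisers at the vertices of each simplex in Theorem 12 gives one affine law per simplex. Such laws generally do not select vertices of $\Lambda(\theta)$. For example, they can lose the integrality that basic solutions have when $A$ is totally unimodular and $c+E\theta$ is integral.*

## 5 Finite Horizon Control and Examples

Consider a fixed linear plant with $d$ states, fixed polytopic constraints, and a $1$-norm or $\infty$-norm cost. The optimal control problem with horizon $N$ has the form (2), with $n=O(N)$ and the initial state as parameter [1]. For a plant with two or three states, Theorem 12 gives

$$K(K+L)^d\exp\big(O(\sqrt N\log^2N)\big)$$

bases on any polytope of feasible initial states with $L$ facets. For the zero-cost zone objectives discussed in [7], we have $K=1$.

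**Degenerate Example.** Lexicographic perturbation replaces $b$ by $b+\epsilon$, where the entries of $\epsilon$ are $\epsilon_0,\epsilon_0^2,\dots,\epsilon_0^m$ in some order and $\epsilon_0>0$ is sufficiently small. The following folding construction, in the spirit of [14], shows that no choice of order attains the bound of Theorem 12.

**Proposition 16** *For every $m\ge1$ there is an mpLP with $n=3m$, $\Theta=[0,1]$ and $J=0$, for which a single basis is optimal throughout $\Theta$, while every ordering of the lexicographic perturbation gives at least $2^m$ full-dimensional regions.*

**PROOF.** Let $\phi(z)=\min\{2z,2-2z\}$. Put $z_0=\theta$ and $b=0$, and impose the $3m$ linear constraints

$$0\le z_j\le\phi(z_{j-1}),\qquad j=1,\dots,m. \tag{7}$$

These describe trajectories of a scalar integrator under a fixed mixed state and input constraint. The constraints $z_j\ge0$ form a basis that is optimal throughout $\Theta$.

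Use the coordinates $\lambda_i=\sum_{j=1}^m(4+i)^{-j}z_j$ for $i=1,\dots,m$. The matrix of this substitution is a row-scaled Vandermonde matrix, and so is invertible. For any positive vector $\epsilon$, the perturbed dual objective is

$$\epsilon^T\lambda=\sum_{j=1}^m\gamma_jz_j,\qquad 0<\gamma_{j+1}\le\gamma_j/5.$$

The iterate $\phi^k$ has Lipschitz constant $2^k$, and $\sum_{k\ge1}(2/5)^k<1$. Each function $z\mapsto\sum_{k\ge j}\gamma_k\phi^{k-j}(z)$ is therefore strictly increasing on $[0,1]$. Backward induction on $j$ shows that the unique maximiser is $z_j=\phi^j(\theta)$. Its last component consists of $2^m$ distinct affine functions, and a basis supplies only one of them. $\square$

**The Shape of the Parameter Set.** The dependence on $L$ cannot be removed, even for $d=2$. Add to (7) a second parameter $\eta$ and the constraint $\eta\le\sum_j5^{-j}z_j$, keeping $b=0$. By the preceding proof, the feasible parameter set is bounded above by the graph of $\psi(\theta)=\sum_j5^{-j}\phi^j(\theta)$. Let $\Theta$ be the polygon given by $0\le\theta\le1$ and $0\le\eta\le\psi(\theta)$.

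The graph of $\psi$ has $2^m$ edges, with the distinct slopes $\sum_j\pm(2/5)^j$. A region $R_B$ lies in the feasible set and has at most $n=3m+1$ defining inequalities, so it contains a segment of at most $n$ of these edges. At least $2^m/n$ bases are therefore needed to cover $\Theta$, although $K=1$. Every triangle inside the same polygon is covered by $\exp(O(\sqrt n\log^2n))$ bases.

**The Number of Parameters.** Let $h$ be a positive concave function on $[0,d]$ with $k$ affine pieces, all of which occur on $(0,1)$. The constraints $|\lambda_j|\le h(\theta_j)$, $j=1,\dots,d$, form a system with $n=2kd$ that is feasible on the simplex $\{\theta\ge0\mid\sum_j\theta_j\le d\}$. A basis selects one piece of $h$ for each $j$, and is feasible only where all the selected pieces are active. Hence

$$f_d(d,2kd)\ge k^d.$$

For $k=2$ this equals $2^{n/4}$, so no subexponential bound holds uniformly in $d$.

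For fixed $d$, the worst-case number of bases on a simplex thus lies between order $n^d$ and $\exp(O(n^{\alpha_d}\log^2n))$. We leave open its exact growth, and whether a subexponential bound holds for continuous basic optimisers when $d\ge2$.
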